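# Sampling noise and exact rates of an accelerated primal-dual block-coordinate method for linearly-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines what random block selection costs, in order of convergence, in the accelerated primal-dual method for separable, strongly convex problems with linear constraints. For smooth-plus-polyhedral objectives and any sampling, we show that the iterates converge as $k^{-2}$ and the constraint residual as $k^{-3}$. These are twice the exponents stated by Bilenne (2024). A time-averaged version holds for nonpolyhedral problems whose dual has quadratic growth at a unique maximizer. When the smooth part is the quadratic used as preconditioner, the cubic law is caused by the sampling: full updates make the residual vanish linearly, whereas random updates obey an almost sure lower bound with a sharp constant. For nondegenerate transport problems in which some flow can be rerouted, this bound is positive for almost all costs and initial stepsizes.

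## 1. Introduction

A network of $p$ agents is to solve
$$
\min_{x\in\mathbb R^n}\ G(x)=\sum_{i=1}^p\big[g_i(x_i)+h_i(x_i)\big]\quad\text{subject to}\quad Ax=\sum_{i=1}^pA_ix_i=b, \tag{P}
$$
where agent $i$ controls $x_i\in\mathbb R^{n_i}$ and $b\in\mathbb R^m$. The functions $h_i$ are smooth, and the $g_i$ are strongly convex and possibly nonsmooth.

Building on Malitsky (2017) and Luke and Malitsky (2018), Bilenne (2024) treats (P) with a version of the accelerated algorithm of Chambolle and Pock (2011) in which a random set of agents moves at each step. The rates stated there are $\|x^k-x^*\|=O(k^{-1})$ and $\|Ax^k-b\|=o(k^{-3/2})$, with a residual $O(k^{-2})$ for an average of the iterates.

The experiments in that paper suggest other exponents. On seven transport problems, the constraint residual reaches $10^{-6}$ after 62 to 152 epochs, and the KKT residual after 1092 to 2333 epochs. These counts are close to the cube root and the square root of $10^6$. We therefore ask: *what is the true order of the residual, and does it depend on whether the blocks are sampled?*

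For a class of problems containing these experiments, the answer is that the order is $k^{-3}$ under sampling and geometric without it. The iterates approach $x^*$ along a feasible direction at speed $k^{-3}$. If all agents move together, their contributions to the constraint cancel. If only some move, a residual of the size of the step is created at every iteration.

The residual bounds known to us for accelerated block-coordinate primal-dual methods have exponent 2, over broader classes of problems. They concern averages (Xu and Zhang, 2018; Staudigl and Jacquot, 2023) or methods with momentum (Tran-Dinh and Liu, 2020). Chambolle et al. (2018) obtain $O(k^{-1})$ for the iterates under arbitrary sampling, and He et al. (2026) obtain an $o(k^{-2})$ residual for deterministic accelerated multiplier methods. Under error bounds like ours, constant stepsizes give linear convergence (Alacaoglu et al., 2022), but they forgo the accelerated guarantee. To our knowledge, the cubic law, its lower bound and the separation between sampled and full updates are new.

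### Notation

We write $g=\sum_ig_i$, $h=\sum_ih_i$, and $\|z\|_M^2=\langle Mz,z\rangle$ for $M\succeq0$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the $\sigma$-algebra $\mathcal F_k$ of the draws made before step $k$. We write $X_k=O_{\mathbb P}(a_k)$ if $X_k/a_k$ is bounded in probability. The *time averages* of $(X_k)$ are $K^{-1}\sum_{k\le K}X_k$. Linear convergence means R-linear convergence.

## 2. Algorithm and main results

**Assumption 2.1.** For each $i$, there is $\Upsilon_i\succ0$ such that $g_i-\frac12\|\cdot\|^2_{\Upsilon_i}$ is proper, convex and lower semicontinuous, and $h_i$ is convex with a Lipschitz gradient. Problem (P) has a solution $x^*$, and the multiplier set $Y^*=\{y:-A^\top y\in\partial G(x^*)\}$ is nonempty.

An inconsistent linear system is covered by projecting $b$ on the range of $A$, which does not change the primal iterates below.

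The sets $B^k\subset\{1,\dots,p\}$ are independent copies of a random set $B$ with $\pi_i=\mathbb P(i\in B)>0$. Let $U^k$ and $U$ be the coordinate projectors on the blocks in $B^k$ and $B$. Put $\Upsilon=\operatorname{diag}(\Upsilon_i)$, $P=\operatorname{diag}(\pi_i^{-1}I_{n_i})$ and
$$
\Xi=\mathbb E[UPA^\top APU],\qquad Q=\Xi-A^\top A .
$$
Thus $\|z\|_Q^2=\mathbb E\|A(PU-I)z\|^2$ is the variance of the sampled estimate of $Az$.

> **Algorithm 1** (Bilenne, 2024). Given $x^0,y^0$, for $k=0,1,\dots$ draw $B^k$ and set
> $$\hat x_i^{k+1}=\arg\min_{x_i}\Big\{g_i(x_i)+\langle\nabla h_i(x_i^k)+A_i^\top y^k,x_i\rangle+\tfrac{\pi_i}{2\tau_k}\|x_i-x_i^k\|^2_{\Upsilon_i}\Big\},$$
> $$x^{k+1}=x^k+U^k(\hat x^{k+1}-x^k),$$
> $$y^{k+1}=y^k+\sigma_kAP(x^{k+1}-x^k)+\sigma_{k+1}(Ax^{k+1}-b).$$

Only the selected blocks of $\hat x^{k+1}$ are actually computed. With $\alpha>0$ and $\beta\ge0$, we require
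$$
\alpha\Xi\preceq P^{-1}\Upsilon,\qquad \sigma_k=\frac\alpha{\tau_k}-\beta>0,\qquad \tau_{k+1}=\varphi(\tau_k)\downarrow0,\qquad \varphi(\tau)=\tau-\frac{\tau^2}2+O(\tau^3). \tag{1}
$$
Both decreasing stepsize rules of Bilenne (2024) satisfy (1). They use the largest admissible $\alpha$ and $y^0=\sigma_0(Ax^0-b)$. Assumption 2.1 and (1) are in force throughout.

### Upper bounds

We consider two regularity conditions.

- **(C1)** $G=q+\psi$, where $q$ is convex with a Lipschitz gradient and $\psi$ is polyhedral convex, possibly extended-valued.
- **(C2)** The dual function $\mathcal D(y)=\min_x\{G(x)+\langle y,Ax-b\rangle\}$ satisfies $\mathcal D(y)\le\mathcal D(y^*)-\gamma\|y-y^*\|^2$ near some point $y^*$, with $\gamma>0$.

Condition (C1) requires neither strict complementarity nor a unique multiplier. Condition (C2) implies $Y^*=\{y^*\}$ and requires no polyhedral structure. Define
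$$
R_K=\frac1K\sum_{k=1}^Kk^6\,\|Ax^k-b\|^2 . \tag{2}
$$

**Theorem 2.2 (Cubic law).**

1. Under (C1) or (C2), $\|x^k-x^*\|=O(k^{-2})$ almost surely, and $R_K=O_{\mathbb P}(1)$.
2. Under (C1), $(R_K)$ is almost surely bounded, and the last iterate satisfies
$$
\|Ax^k-b\|=O_{\mathbb P}(k^{-3}),\qquad \operatorname{dist}(y^k,Y^*)+\operatorname{dist}\big(0,\partial G(x^k)+A^\top y^k\big)=O_{\mathbb P}(k^{-2}).
$$

We do not prove the last-iterate bounds under (C2).

### Exact rates

The following special case of (C1) includes quadratically regularized transport, linear programming and basis pursuit.

- **(C3)** $g-\frac12\|\cdot\|^2_\Upsilon$ is polyhedral and $h(x)=\langle c,x\rangle$.

The critical cone of (P) is
$$\mathcal C=\{z\in\ker A:\langle s,z\rangle\le0\ \text{ for all }s\in\partial G(x^*)\}.$$
We call (P) *nondegenerate* if $Y^*=\{y^*\}$ and $-A^\top y^*\in\operatorname{ri}\partial G(x^*)$.

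**Theorem 2.3 (Cost of sampling).** Assume (C3).

1. Almost surely, $k^2(x^k-x^*)$ converges to a random vector $\xi\in\mathcal C$, and
$$\liminf_{K\to\infty}R_K\ \ge\ 4\,\|\xi\|_Q^2 .$$
The constant 4 cannot be increased.
2. If every block is updated at every step, then $Ax^k-b$ and $\operatorname{dist}(y^k,Y^*)$ converge linearly to zero.
3. Almost surely, either $\xi\neq0$, or $x^k-x^*$ and $\operatorname{dist}(y^k,Y^*)$ converge linearly to zero. If $\mathcal C\ne\{0\}$, then $\mathbb P(\xi\ne0)$ is arbitrarily close to one for suitable $x^0$ and $\tau_0$, with $y^0=\sigma_0(Ax^0-b)$.
4. Suppose that the indicator vector of $B$ has a positive definite covariance matrix, and that $\varphi$ is a real-analytic map of an interval $(0,\bar\tau)$ into itself. Fix any $x^0,y^0$. For every admissible $\tau_0\in(0,\bar\tau)$ outside a countable set, and for Lebesgue-almost every $c$ such that (P) is nondegenerate and $\mathcal C\ne\{0\}$, we have $\xi\neq0$ almost surely.

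In the setting of part 4, $Q\succ0$ if the matrices $A_i$ are injective. Then $0<\liminf R_K\le\limsup R_K<\infty$ almost surely, although full updates would make the residual of the same problem vanish linearly.

## 3. Convergence analysis

We use Hoffman's (1952) bound: the distance to the nonempty solution set of a linear system is at most a constant times the violation of the system. We also use three martingale facts (Hall and Heyde, 1980, Chapter 2).

- **(M1)** A square-integrable martingale converges almost surely on the event where its conditional variances are summable.
- **(M2)** Time averages of martingale differences bounded in $L^{1+\epsilon}$ tend to zero almost surely.
- **(M3)** Events $E_k\in\mathcal F_{k+1}$ occur infinitely often, almost surely on $\{\sum_k\mathbb P_k(E_k)=\infty\}$.

Each iterate takes finitely many values, so integrability at finite times is automatic.

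### 3.1. Interpretation as an augmented Lagrangian method

After the substitution $x\mapsto\Upsilon^{1/2}x$ we may assume $\Upsilon=I$. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line, but do not depend on $k$, $x^0$, $y^0$ or $\tau_0$. Estimates are asserted once $\tau_k$ is below such a constant. Since $1/\tau_{k+1}-1/\tau_k=\frac12+O(\tau_k)$,
$$
k\tau_k\to2,\qquad \tau_{k+1}^a=\tau_k^a\big(1-\tfrac a2\tau_k+O(\tau_k^2)\big),\qquad\sum_{l\ge k}\tau_l^2\le C\tau_k . \tag{3}
$$
Set
$$
e^k=x^k-x^*,\quad r^k=Ae^k,\quad d^k=\hat x^{k+1}-x^k,\quad\lambda^k=y^k-\sigma_kr^k,\quad D_k=\|d^k\|^2+\|r^k\|^2 .
$$
For some $\zeta^k\in\partial G(\hat x^{k+1})$, the algorithm reads
$$
x^{k+1}=x^k+U^kd^k,\qquad P^{-1}d^k=-\tau_k(\zeta^k+A^\top y^k+\varepsilon^k),\qquad \lambda^{k+1}=y^k+\sigma_kAPU^kd^k, \tag{4}
$$
where $\varepsilon^k=\nabla h(x^k)-\nabla h(\hat x^{k+1})$ satisfies $\|\varepsilon^k\|\le C\|d^k\|$. In particular, $w^k=\zeta^k+A^\top y^k$ satisfies $\tau_k\|w^k\|\le C\|d^k\|$. We drop the index $k$ in one-step computations.

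### 3.2. Error bounds

**Lemma 3.1.** Under (C1) or (C2) there is $\delta>0$ with the following property. If $e=x-x^*$ has $\|e\|<\delta$, $\zeta\in\partial G(x)$, $y\in\mathbb R^m$ and $w=\zeta+A^\top y$, then
$$
\operatorname{dist}(y,Y^*)\le C(\|w\|+\|e\|). \tag{5}
$$
Under (C1), the vector $s=\zeta-\nabla q(x)+\nabla q(x^*)$ maximizes $\langle\cdot,e\rangle$ over $S=\partial G(x^*)$, and
$$
\operatorname{dist}(y,Y^*)\le C\|s+A^\top y\|,\qquad \langle s,z\rangle\le0\le\langle s+A^\top v,e\rangle\quad(z\in\mathcal C,\ v\in Y^*), \tag{6}
$$
$$
\operatorname{dist}(e,\mathcal C)\le C\|Ae\|\qquad\text{if }\|w\|<\delta. \tag{7}
$$

*Proof.* Assume (C1). Near $x^*$, the difference $\psi(x)-\psi(x^*)$ is the support function of the polyhedron $\partial\psi(x^*)$ evaluated at $e$. This gives the maximizing property and, since $-A^\top v\in S$, the second part of (6). The first part is Hoffman's bound for the system $-A^\top y\in S$, and it implies (5).

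Let $F$ be the face of $S$ on which $\langle\cdot,e\rangle$ is maximal. It contains $s$, so it lies within $\|w\|+C\|e\|$ of the range of $A^\top$. There are finitely many faces, and disjoint polyhedra are at positive distance. Hence, for small $\delta$, $F$ meets the range of $A^\top$.

Let $N_F$ be the polyhedral cone of those $z$ for which every point of $F$ maximizes $\langle\cdot,z\rangle$ over $S$. Then $e\in N_F$. For $z\in N_F\cap\ker A$ the maximum is zero, so $N_F\cap\ker A\subset\mathcal C$. Hoffman's bound for this intersection gives (7).

Now assume (C2) and $y\ne y^*$. Let $a=(y-y^*)/\|y-y^*\|$, and take $t>2\|A\|\|e\|/\gamma$ small enough for the growth condition to hold at $y'=y^*+ta$. This is possible for small $\delta$. The minimizer $x'$ defining $\mathcal D(y')$ satisfies $\|x'-x^*\|\le\|A\|t$. Concavity of $\mathcal D$ gives $\langle a,Ax'-b\rangle\le-\gamma t$. Thus
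$$\langle a,A(x-x')\rangle\ge\gamma t/2,\qquad \|x-x'\|\le Ct.$$
Monotonicity of $\partial G$ yields
$$
(\|y-y^*\|-t)\,\langle a,A(x-x')\rangle\le\langle w,x-x'\rangle .
$$
Hence $\|y-y^*\|\le t+C\|w\|$. Letting $t\downarrow2\|A\|\|e\|/\gamma$ proves (5). ∎

### 3.3. Main descent argument

Let $\omega_k=\tau_k/\sigma_k$, which is of order $\tau_k^2$. For $Au=b$ and $v\in\mathbb R^m$, define
$$
W_k(u,v)=\|x^k-u\|^2-\tfrac\alpha2\|r^k\|^2+\omega_k\|\lambda^k-v\|^2\ \ge\ \tfrac12\|x^k-u\|^2+\omega_k\|\lambda^k-v\|^2 . \tag{8}
$$
The inequality holds because $\alpha A^\top A\preceq\alpha\Xi\preceq I$.

The next lemma is the usual Fejér estimate for these methods, with the comparison point left free. Subtracting the residual term allows equality in the condition on $\alpha$. A similar device is used for deterministic methods by He, Ma and Yuan (2020).

**Lemma 3.2.** For $\mathcal F_k$-measurable $u,v$ with $Au=b$, we have $W_{k+1}(u,v)\le C(W_k(u,v)+D_k)$ and
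$$
\mathbb E_kW_{k+1}(u,v)\le(1+C\tau_k^2)W_k(u,v)-2\tau_k\langle\zeta^k+A^\top v,\hat x^{k+1}-u\rangle-\tau_k\omega_k\|\lambda^k-v\|^2-\kappa D_k. \tag{9}
$$

*Proof.* We use (4), but not the inclusion $\zeta^k\in\partial G(\hat x^{k+1})$. The first claim follows from $\|x^{k+1}-x^k\|^2+\omega\|\lambda^{k+1}-\lambda^k\|^2\le CD$. Expanding squares gives
$$
\mathbb E_k\|x^{k+1}-u\|^2=\|x-u\|^2+2\langle P^{-1}d,\hat x-u\rangle-\|d\|^2_{P^{-1}},
$$
$$
\mathbb E_k\|\lambda^{k+1}-v\|^2=\|\lambda-v\|^2+2\sigma\langle y-v,A(\hat x-u)\rangle+\sigma^2\|d\|_\Xi^2-\sigma^2\|r\|^2 .
$$
Add $\omega$ times the second identity to the first. Since $\frac34\alpha\le\tau\sigma\le\alpha$, we obtain
$$
\mathbb E_kW_{k+1}(u,v)\le W_k(u,v)-2\tau\langle\zeta+A^\top v+\varepsilon,\hat x-u\rangle-(\omega_k-\omega_{k+1})\mathbb E_k\|\lambda^{k+1}-v\|^2-\mathcal Q(d,r),
$$
where
$$
\mathcal Q(d,r)=\|d\|^2_{P^{-1}-\alpha\Xi}+\tfrac\alpha4\|r\|^2+\tfrac\alpha2\mathbb E\|r+AUd\|^2 .
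$$
This form is positive definite. Indeed, if it vanishes, then $r=0$, $AUd=0$ almost surely, and $P^{-1}d=\alpha\Xi d$. Therefore $\|P^{-1}d\|^2=\alpha\mathbb E\langle AUd,APUd\rangle=0$.

By (3), $\omega_k-\omega_{k+1}=\omega(\tau+O(\tau^2))$. Dropping $\varepsilon$, and replacing the term in $\lambda^{k+1}$ by $-\tau\omega\|\lambda-v\|^2$, thus costs at most
$$C\big(\tau\sqrt{W_k(u,v)D}+\tau D+\tau^2W_k(u,v)\big).$$
Young's inequality gives (9). ∎

Let $v^k$ be the projection of $\lambda^k$ on $Y^*$, and write $W_k=W_k(x^*,v^k)$.

**Lemma 3.3.** Assume (C1) or (C2). Then
$$
\mathbb E_kW_{k+1}\le(1-\tau_k/2)W_k-\kappa D_k,\qquad D_k+W_{k+1}\le CW_k. \tag{10}
$$
There is $\delta_1>0$ such that $W_k\le\delta_1$ implies
$$
\omega_k\|\lambda^k-v^k\|^2\le C(D_k+\tau_k^2W_k). \tag{11}
$$
For $N=N_j=\inf\{k\ge j:W_k>\delta_1\}$ and $k\ge j$,
$$
\mathbb E_j\Big[\frac{W_{k\wedge N}}{\tau^4_{k\wedge N}}+\kappa\sum_{j\le l<k\wedge N}\frac{D_l}{\tau_l^4}\Big]\le(1+C\tau_j)\frac{W_j}{\tau_j^4},\qquad \mathbb P_j(N<\infty)\le\frac{W_j}{\delta_1}. \tag{12}
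$$
Almost surely, $W_k=O(\tau_k^4)$ and $\sum_kD_k/\tau_k^4<\infty$.

*Proof.* Strong convexity gives $\langle\zeta+A^\top v^k,e+d\rangle\ge\|e\|^2-2\|e\|\|d\|$. Also $W_k\le\|e\|^2+\omega\|\lambda-v^k\|^2$. Hence (9) implies
$$
\mathbb E_kW_{k+1}\le(1-2\tau+C\tau^2)W_k+\tau\omega\|\lambda-v^k\|^2-\kappa D_k .
$$
With (8), this proves the first part of (10). The second follows from $W_{k+1}\ge0$ and Lemma 3.2. As $\sum_k\tau_k=\infty$, the supermartingale $W_k$ tends to zero almost surely. Its maximal inequality gives the second part of (12).

By (10), we can choose $\delta_1$ so that $W_k\le\delta_1$ implies $\|e\|,\|e+d\|<\delta$, and $W_k\le\delta_1\tau^2$ implies in addition $\|w\|<\delta$. Multiplying (5) at $(\hat x^{k+1},y^k)$ by $\tau$, and using $\tau\|y-\lambda\|\le\alpha\|r\|$, gives (11). For $W_k\le\delta_1$ we deduce
$$
\mathbb E_kW_{k+1}\le(1-2\tau+C\tau^2)W_k-\kappa D_k .
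$$
By (3), the bracket in (12), divided by $\prod_{j\le l<k}(1+C\tau_l^2)$, is then a nonnegative supermartingale. This proves (12) and shows that the bracket is almost surely bounded. Finally, $N_j=\infty$ for some $j$ almost surely. ∎

The resulting rate $k^{-2}$ is the familiar transient of stepsizes $2/k$ in stochastic approximation (Chung, 1954). The extra order for the residual comes from moving the comparison point with the iterate.

### 3.4. Polyhedral objectives

Let $\Pi$ be the projection on $\mathcal C$, and put
$$
Z_k=W_k(x^*+\Pi e^k,v^k)=W_k-\|\Pi e^k\|^2 .
$$
This is the minimum of $W_k(\cdot,\cdot)$ over $(x^*+\mathcal C)\times Y^*$. By (8), $\|r^k\|^2+\tau_k^2\operatorname{dist}(y^k,Y^*)^2\le CZ_k$.

**Lemma 3.4.** Assume (C1). If $W_k\le\delta_1\tau_k^2$, then $\operatorname{dist}(e^k,\mathcal C)^2\le CD_k$ and
$$
Z_k\le C(D_k+\tau_k^2W_k),\qquad \mathbb E_kZ_{k+1}\le Z_k-\kappa D_k+C\tau_k^2W_k . \tag{13}
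$$
Consequently $Z_k+D_k=O_{\mathbb P}(\tau_k^6)$, and the time averages of $Z_k/\tau_k^6$ are almost surely bounded. If $(F_k)$ is adapted and $|F_k|\le C'Z_k/\tau_k^6$ for a constant $C'$, the time averages of $\mathbb E_kF_{k+1}-F_k$ tend to zero almost surely.

*Proof.* The distance bound follows from (7) at $\hat x^{k+1}$. With (11), it gives the first part of (13). For $u=x^*+\Pi e$ we have $\|\hat x-u\|\le C\sqrt D$, so (6) gives
$$
\langle\zeta+A^\top v^k,\hat x-u\rangle\ge\langle\nabla q(\hat x)-\nabla q(x^*),\hat x-u\rangle\ge-C\sqrt{W_kD}.
$$
Inserting this in (9) proves the second part of (13). In particular $D_k+Z_{k+1}\le C(Z_k+\tau_k^2W_k)$.

Fix $M$, and then $j$ large enough that $M\tau_j^2\le\delta_1$. Let $N'=\inf\{k\ge j:W_k>M\tau_k^4\}$ and $\bar Z_k=\mathbf 1_{k<N'}Z_k/\tau_k^6$. For some $\theta\in(0,1)$, the preceding bounds give
$$
\mathbb E_k\bar Z_{k+1}\le(1-\theta)\bar Z_k+CM,\qquad \mathbf 1_{k<N'}Z_{k+1}/\tau_{k+1}^6\le C(\bar Z_k+M).
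$$
Choose $\epsilon>0$ with $C^\epsilon(1-\theta)<1$. Then, for some $\theta'>0$,
$$
\mathbb E_k\bar Z_{k+1}^{1+\epsilon}\le C^\epsilon(\bar Z_k+M)^\epsilon\big((1-\theta)\bar Z_k+CM\big)\le(1-\theta')\bar Z_k^{1+\epsilon}+C_M .
$$
So $(\bar Z_k)$ is bounded in $L^{1+\epsilon}$. Summing $\theta\bar Z_k\le\bar Z_k-\mathbb E_k\bar Z_{k+1}+CM$ and using (M2) bounds its time averages.

Fact (M2) also applies to $\mathbf 1_{k<N'}(F_{k+1}-\mathbb E_kF_{k+1})$, and $\bar Z_k/k\to0$ by the Borel–Cantelli lemma. All the conclusions therefore hold on $\{N'=\infty\}$. By Lemma 3.3, the probability of this event tends to one as $M\to\infty$. ∎

### 3.5. Without polyhedrality

Under (C2) we compare the iterate with a feasible proximal point. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019) and, together with dual error bounds, in Zhang and Luo (2020). For a constant $L>0$, let
$$
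\Phi_k=\min_{Au=b}\big\{W_k(u,y^*)+2L\tau_k\,(G(u)-G(x^*))\big\}\in[0,W_k].
$$

**Lemma 3.5.** Assume (C2) and fix $L$ large enough. If $W_k\le\delta_1$, then
$$
\mathbb E_k\Phi_{k+1}\le(1-4\tau_k)\Phi_k-\kappa D_k+C\tau_k^2W_k. \tag{14}
$$

*Proof.* Let $u$ be the minimizer and $z=(x^k-u)/L$. The map $x^k\mapsto u$ is a proximal map fixing $x^*$, so $\|u-x^*\|\le\|e\|$.

Since $Y^*$ is nonempty and bounded, $b$ is interior to $A(\operatorname{dom}G)$ and the subdifferential sum rule applies (Rockafellar, 1970, Theorems 23.4, 6.6 and 23.8). Hence $z/\tau\in\partial G(u)+A^\top\tilde y$ for some $\tilde y$. By (5), $\tau\|\tilde y-y^*\|\le C(\|z\|+\tau\|e\|)$. Monotonicity gives
$$
\begin{aligned}
\tau\langle\zeta+A^\top y^*,\hat x-u\rangle&\ge\langle z,Lz+d\rangle-\tau\langle\tilde y-y^*,r+Ad\rangle\\
&\ge L\|z\|^2-C(\|z\|+\tau\|e\|)\sqrt D,
\end{aligned}
$$
with $C$ independent of $L$. Use $u$ as a candidate in the minimum defining $\Phi_{k+1}$. For large $L$, (9) yields
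$$
\mathbb E_k\Phi_{k+1}\le\Phi_k-\|z\|^2-\kappa D+C\tau^2W_k .
$$
Convexity gives $\tau(G(u)-G(x^*))\le\langle z,u-x^*\rangle\le\|z\|\|e\|$. With (11),
$$\Phi_k\le C\big(\|z\|^2+D+\tau^2W_k+\|z\|\|e\|\big).$$
For small $\tau$ it follows that $4\tau\Phi_k\le\|z\|^2+\frac\kappa2D+C\tau^2W_k$, which proves (14). ∎

## 4. The slow component in the quadratic case

In this section we assume (C3). Then $\varepsilon^k=0$ and, when $W_k\le\delta_1$, we have $\zeta^k=e^k+d^k+s^k$ with $s^k$ as in Lemma 3.1. We combine a lower bound on a conditional probability with a zero-one law, in the manner of nonconvergence proofs for stochastic approximation (Pemantle, 1990).

**Lemma 4.1.** Almost surely $k^2e^k\to\xi\in\mathcal C$. If $W_j>0$, then
$$
\mathbb P_j(\xi=0)\le\frac{Z_j}{W_j}+C\big(\sqrt{\tau_j}+W_j\big). \tag{15}
$$
Almost surely on $\{\xi=0\}$, either $W_k=0$ for all large $k$, or
$$
\|\Pi e^k\|^2=o(W_k)\qquad\text{and}\qquad W_k\le CD_k\ \text{ for all large }k. \tag{16}
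$$

*Proof.* Let $\xi^k=e^k/\tau_k^2$, and let $z\in\mathcal C$ be a unit vector. When $W_k\le\delta_1$, (4) and (6) give $\langle P^{-1}d,z\rangle\ge-\tau\langle e+d,z\rangle$. By (3),
$$
\mathbb E_k\langle\xi^{k+1},z\rangle\ge\langle\xi^k,z\rangle-C\tau_k^2\|\xi^k\|-C\tau_k\sqrt{D_k/\tau_k^4}. \tag{17}
$$
By Lemma 3.3 and Cauchy–Schwarz, $(\xi^k)$ is bounded and the two error terms are summable, almost surely. The martingale part of $\langle\xi^k,z\rangle$ has conditional variances at most $CD_k/\tau_k^4$, so it converges by (M1). The predictable part is then bounded and has summable negative increments, so it converges too.

Apply this to a basis of $\operatorname{span}\mathcal C$ chosen in $\mathcal C$. Since $\operatorname{dist}(\xi^k,\mathcal C)^2\le CD_k/\tau_k^4\to0$ by Lemma 3.4, $\xi^k$ converges to some $\xi^\infty\in\mathcal C$. Thus $\xi=4\xi^\infty$.

For (15) we may assume $\Pi e^j\ne0$. Put $z=\Pi e^j/\|\Pi e^j\|$, $a^2=W_j/\tau_j^4$, $t=\|\Pi e^j\|/\sqrt{W_j}$ and $N=N_j$. By (12), the process $\xi^{k\wedge N}$ is bounded in $L^2$. By (3) and (12), the expected sum of the errors in (17) before $N$ is at most $Ca\sqrt{\tau_j}$. Using $\langle\cdot,z\rangle\le\|\Pi\cdot\|$ and $\|\Pi e^k\|^2\le W_k$, we obtain
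$$
\mathbb E_j\|\Pi\xi^N\|\ge(t-C\sqrt{\tau_j})a,\qquad\mathbb E_j\|\Pi\xi^N\|^2\le(1+C\tau_j)a^2 .
$$
Cauchy–Schwarz gives $\mathbb P_j(\xi^N\ne0)\ge t^2-C\sqrt{\tau_j}$. As $t^2=1-Z_j/W_j$, the bound on $\mathbb P_j(N<\infty)$ proves (15).

By Lévy's zero-one law, $\mathbb P_j(\xi=0)\to1$ almost surely on $\{\xi=0\}$. The value $W_j=0$ is absorbing by (10). If it is never reached, (15) forces $Z_j/W_j\to1$. Together with (13), this gives (16). ∎

The next lemma shows that the sampling itself feeds the component along $\mathcal C$.

**Lemma 4.2.** Suppose that (P) is nondegenerate and that the indicator vector of $B$ has a positive definite covariance matrix. Almost surely on $\{\xi=0\}$, we have $\Pi e^k=0$ for all large $k$.

*Proof.* *Step 1: identification.* This step is standard; compare Liang et al. (2018). The subspace $T=(S-S)^\perp$ is a product of subspaces $T_i\subset\mathbb R^{n_i}$. Write $\Pi_T$ and $\Pi_{T_i}$ for the orthogonal projectors. Nondegeneracy implies that $\mathcal C=T\cap\ker A$ and that $\Pi_TA^\top$ is injective.

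By Lemma 3.3, $w^k\to0$ and $y^k\to y^*$, so $s^k\to-A^\top y^*\in\operatorname{ri}S$. Since $s^k$ maximizes $\langle\cdot,e^k+d^k\rangle$ over $S$, we have $e^k+d^k\in T$ for large $k$. Once every block has been updated again, $e^k\in T$ as well, and
$$
P^{-1}d^k=-\tau_k\big(e^k+d^k+\Pi_TA^\top(y^k-y^*)\big).
$$

*Step 2: reduction.* Let $H_i=A_i\Pi_{T_i}A_i^\top$. Let $\mathcal Y\subset\mathbb R^m$ be the smallest subspace that is invariant under every $H_i$ and contains $A_iz_i$ for all $i$ and $z\in\mathcal C$. Set $T_i'=\{t\in T_i:A_it\in\mathcal Y\}$ and $T'=\prod_iT_i'$, so that $\mathcal C\subset T'$.

The map $A_i$ sends $T_i'$ into $\mathcal Y$, and its adjoint $\Pi_{T_i}A_i^\top$ sends $\mathcal Y$ into $T_i'$. The two maps therefore also respect the orthogonal complements. After identification, the components of $(e^k,y^k-y^*)$ in $T'\times\mathcal Y$ thus follow Algorithm 1 for the reduced problem
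$$
\min\{\tfrac12\|e\|^2: e\in T',\ Ae=0\}.
$$
This problem satisfies (1) and (C3). It has critical cone $\mathcal C$ and the unique multiplier $0\in\mathcal Y$. There are countably many possible identification times and states. It therefore suffices to show that, for the reduced problem and any starting state, the event $E=\{\xi=0,\ W_k>0\text{ for all }k\}$ is null.

*Step 3: the reduced problem.* Regard $A$ as a map from $T'$ to $\mathcal Y$, and let $\eta^k=\tau_ky^k$. Up to errors $O(\tau_k\sqrt{W_k})$,
$$
d^k=-PA^\top\eta^k,\qquad\eta^{k+1}=\eta^k+\alpha r^k+\alpha A(P+I)U^kd^k. \tag{18}
$$
Call a sequence *negligible* if it is $o(\sqrt{W_k})$ almost surely on $E$. By (10), if $(X_k)$ is negligible then so is $(X_{k+1})$.

Suppose that $a_k+\sum_{i\in B^k}a_{k,i}$ is negligible, with $\mathcal F_k$-measurable coefficients. By (M3), it remains negligible when $B^k$ is replaced by any fixed set of positive probability. The indicator vectors of these sets affinely span $\mathbb R^p$, by the covariance assumption. Hence each $a_{k,i}$ is negligible.

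We apply this observation twice.

- By (16), $\langle z,e^{k+1}\rangle$ is negligible for $z\in\mathcal C$. Hence so is $\langle z_i,d_i^k\rangle$, and by (18) so is $\langle A_iz_i,\eta^k\rangle$.
- If $\langle a,\eta^k\rangle$ is negligible, then the second relation in (18) shows that $\langle a,A_id_i^k\rangle$ is negligible. Hence so is $\langle H_ia,\eta^k\rangle$.

By the definition of $\mathcal Y$, the whole vector $\eta^k$ is negligible. By (18), so are $d^k$ and $r^k$. Thus $D_k=o(W_k)$ almost surely on $E$, which contradicts (16) unless $\mathbb P(E)=0$. ∎

## 5. Application to an optimal transport problem

The test problem of Bilenne (2024) assigns customer masses $\mu\in\mathbb R^m$ to $p\ge2$ sites with capacities $\nu_j$:
$$
\min\ \sum_{j=1}^p\big[\langle c_j,x_j\rangle+\tfrac12\|x_j\|^2\big]\quad\text{subject to}\quad\sum_jx_j=\mu,\quad x_j\ge0,\quad\langle\mathbf 1,x_j\rangle\le\nu_j. \tag{OT}
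$$
It satisfies (C3) with $\Upsilon=I$ and $A_j=I$. The cone $\mathcal C$ is nonzero, for instance, whenever two classes are both served at the same two sites.

In the experiments, each site is drawn independently with probability $1/p$, and empty draws, of probability $\pi_0=(1-1/p)^p$, are discarded. Every nonempty set can occur, so the covariance condition holds. The stepsize map used there is analytic on $(0,\infty)$. Since $\sum_j\xi_j=0$, Theorem 2.3 gives
$$
\liminf_KR_K\ge4(p-1)(1-\pi_0)\|\xi\|^2,
$$
with $\xi\ne0$ almost surely under the genericity conditions of part 4.

By Theorem 2.2, tolerance $\epsilon$ is reached within $O_{\mathbb P}(\epsilon^{-1/3})$ steps for feasibility and $O_{\mathbb P}(\epsilon^{-1/2})$ steps for the KKT residual. This agrees with the counts quoted in the introduction. Our upper bounds involve Hoffman constants, so they do not explain the weak dependence on dimension also observed there.

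When the solution is interior, the limit of $R_K$ can be computed.

**Proposition 5.1.** Suppose that no inequality of (OT) is active at $x^*$, that the law of $B$ is invariant under permutations, and that $\alpha$ is maximal in (1). Put $\pi=\pi_1$ and $\varrho=(\mathbb E|B|)^2/\mathbb E|B|^2$. Then, almost surely,
$$
\lim_{K\to\infty}R_K=\frac{4\|\xi\|_Q^2}{\varrho(1+\pi/2)-\pi}.
$$
With one site per step, the denominator is $1-1/(2p)$.

*Proof.* The largest eigenvalue of $\Xi$ is $p/\varrho$, so $\alpha=\pi\varrho/p$. Set
$$\bar r^k=k^3r^k,\quad\bar\eta^k=k^3\tau_k(y^k-y^*),\quad\Delta^k=k^3(r^{k+1}-r^k),\quad f^k=k^3\tau_ke^k\to2\xi.$$
For large $k$, (4) gives, up to errors $o(1)(1+\|\bar r^k\|+\|\bar\eta^k\|)$,
$$
\Delta^k=-\frac1\pi\sum_{j\in B^k}(f_j^k+\bar\eta^k),\qquad\bar r^{k+1}=\bar r^k+\Delta^k,\qquad\bar\eta^{k+1}-\alpha\bar r^{k+1}=\bar\eta^k+\frac\alpha\pi\Delta^k .
$$
By Lemma 3.4, the time averages of $(\|\bar r^k\|^2,\langle\bar r^k,\bar\eta^k\rangle,\|\bar\eta^k\|^2)$ are bounded, so the errors do not affect the limits below. Let $(R,X,Y)$ be a limit point of these averages.

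Since $\sum_jf^k_j\to0$, we have $\mathbb E_k\Delta^k=-p\bar\eta^k$ up to the same errors. By symmetry, along the chosen subsequence the averages of $\mathbb E_k\|\Delta^k\|^2$ tend to
$$V=p^2Y/\varrho+4\|\xi\|_Q^2.$$
Apply the last claim of Lemma 3.4 to $\|\bar r\|^2$, $\|\bar\eta-\alpha\bar r\|^2$ and $\langle\bar r,\bar\eta-\alpha\bar r\rangle$. This gives
$$
V=2pX,\qquad\alpha R=2X-\frac{2p}\pi Y+\frac\alpha{\pi^2}V,\qquad\alpha R=pY+\frac\alpha\pi(pX-V).
$$
Hence $V=\varrho(2+\pi)R$ and $p^2Y/\varrho=\pi R+V/2$. Substitution in the formula for $V$ gives $(\varrho(1+\pi/2)-\pi)R=4\|\xi\|_Q^2$. The coefficient is positive because $\varrho\ge\pi$. ∎

## Appendix A. Proofs of Theorems 2.2 and 2.3

### A.1. Upper bounds

*Proof of Theorem 2.2.* The rate of $x^k$ follows from Lemma 3.3.

Under (C2), divide (14) by $\tau_{k+1}^6$. By (3), for $j\le k<N_j$,
$$
\mathbb E_k\frac{\Phi_{k+1}}{\tau_{k+1}^6}\le\frac{\Phi_k}{\tau_k^6}-\kappa\frac{D_k}{\tau_k^6}+C\frac{W_k}{\tau_k^4}.
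$$
Summing and using (12), we find $\sum_{k=j}^K\mathbb E[\mathbf 1_{k<N_j}D_k/\tau_k^6]=O(K)$ for each fixed large $j$. Since $\mathbb P(N_j<\infty)\to0$, Markov's inequality gives $R_K=O_{\mathbb P}(1)$.

Under (C1), Lemma 3.4 gives every claim except the one on stationarity. If block $i$ was last updated at step $l<k$, then
$$
w_i^l+A_i^\top(y^k-y^l)\in\partial(g_i+h_i)(x_i^k)+A_i^\top y^k .
$$
Now $\|w^l\|+\|y^{l+1}-y^l\|\le C\sqrt{D_l}/\tau_l=O_{\mathbb P}(l^{-2})$. The probability that some block was not updated in the last $M$ steps is at most $\sum_i(1-\pi_i)^M$. Summing the bound over these $M$ steps, with $M$ large and fixed, completes the proof. ∎

### A.2. Exact rates

*Proof of Theorem 2.3.* **Part 1.** The limit $\xi$ exists by Lemma 4.1. Fix $z\in\mathbb R^n$ and let $n^k=A(PU^k-I)z$. Since $r^{k+1}=r^k+APU^k(P^{-1}d^k)$,
$$
\mathbb E_k\langle r^{k+1},n^k\rangle=\langle P^{-1}d^k,Qz\rangle=\mathbb E_k\langle e^{k+1}-e^k,Qz\rangle .
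$$
So $m_k=\langle r^{k+1},n^k\rangle-\langle e^{k+1}-e^k,Qz\rangle$ is a martingale difference with $|m_k|\le C\|z\|\sqrt{D_k}$. By Lemma 3.3 and (M1), $\sum_kk^2m_k$ converges. Kronecker's lemma gives $K^{-1}\sum_{k\le K}k^3m_k\to0$.

Summation by parts gives $K^{-1}\sum_{k\le K}k^3(e^{k+1}-e^k)\to\xi-3\xi=-2\xi$. With the strong law of large numbers, we get almost surely
$$
\frac1K\sum_{k\le K}\langle k^3r^{k+1},n^k\rangle\to-2\langle\xi,Qz\rangle,\qquad\frac1K\sum_{k\le K}\|n^k\|^2\to\|z\|_Q^2 .
$$
These expressions are linear and quadratic in $z$, so almost surely the limits hold for all $z$ simultaneously. Take $z=\xi$ and apply Cauchy–Schwarz to obtain the lower bound.

For sharpness, use Proposition 5.1 with one site per step. There $\|\xi\|_Q^2=p\|\xi\|^2$, which by part 3 is positive with positive probability for a suitable initialization. Now let $p\to\infty$.

**Part 2.** Here $U^k=P=I$. Take $k$ large enough that $W_k\le\delta_1\tau_k^2$, and let $z=\Pi e^k$. Define
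$$
\tilde e=e^k-z,\qquad\tilde e^+=e^{k+1}-\frac z{1+\tau},\qquad\tilde d=\tilde e^+-\tilde e=-\tau(\tilde e^++s^k+A^\top y^k).
$$
Since $Az=0$, the points $x^*+\tilde e$ and $x^*+\tilde e^+$ satisfy (4) with the same residuals and multipliers, and with $\zeta$ replaced by $\tilde e^++s^k$. By (6), $\langle s^k+A^\top v^k,\tilde e^+\rangle\ge0$. Lemma 3.2, applied to these points with $(u,v)=(x^*,v^k)$, gives
$$
Z_{k+1}\le(1+C\tau^2)Z_k-\kappa\tilde D,\qquad\tilde D=\|\tilde d\|^2+\|r^k\|^2 .
$$
We have $e^k=e^{k+1}+\tau z/(1+\tau)-\tilde d$, and $\mathcal C$ is a convex cone. By (7),
$$\|\tilde e\|=\operatorname{dist}(e^k,\mathcal C)\le\operatorname{dist}(e^{k+1},\mathcal C)+\|\tilde d\|\le C\tilde D^{1/2}.$$
By (6), $\tau\operatorname{dist}(y^k,Y^*)\le C\|\tilde d+\tau\tilde e^+\|\le C\tilde D^{1/2}$. Hence $Z_k\le C\tilde D$, and $Z_k$ eventually decreases geometrically. This proves the claim.

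**Part 3.** Let $C_0$ be the constant in (16), and let $N'$ be the first $k\ge j$ with $W_k>C_0D_k$. By (10), $(1-\theta)^{-k}W_k\mathbf 1_{k<N'}$ is a nonnegative supermartingale for some $\theta\in(0,1)$, so it is almost surely bounded. By Lemma 4.1, almost surely on $\{\xi=0\}$ we have $N'=\infty$ for some $j$. This gives linear convergence on that event.

If $z\in\mathcal C$ is a unit vector, take $x^0=x^*+tz$ and $y^0=\sigma_0(Ax^0-b)=0$. Then $Z_0\le C\tau_0^2$ and $W_0=t^2+Z_0$. By (15),
$$\mathbb P(\xi=0)\le C\big(\tau_0^2/t^2+\sqrt{\tau_0}+t^2\big).$$
Choose $t$ small, and then $\tau_0$ small.

**Part 4.** By Lemma 4.2, it suffices to show that generically $\Pi e^k\ne0$ for every $k$ and every sequence of draws. Fix $k$ and the draws, and let $\psi=g-\frac12\|\cdot\|^2$. With $t_i=\tau_l/\pi_i$, the vector $\hat x_i^{l+1}$ is the proximal map of $\frac{t_i}{1+t_i}\psi_i$ evaluated at
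$$\frac{x_i^l-t_i(c_i+A_i^\top y^l)}{1+t_i}.$$
This proximal map is piecewise affine. Its linear parts are the orthogonal projectors on the directions of the cells on which $\psi_i$ is affine, and they form a finite list independent of $t_i$.

Therefore $c\mapsto x^k$ is piecewise affine, with linear parts $J(\tau_0)$ taken from a finite list of functions analytic on $(0,\bar\tau)$. In the variables $(x^l,\tau_ly^l)$, the linearized recursion has bounded coefficients as $\tau_0\to0$, and $c$ enters with a factor $O(\tau_0)$. Hence $J(\tau_0)\to0$ as $\tau_0\to0$.

Likewise, $x^*$ is the proximal map at $-c$ of $\psi$ plus the indicator of $\{Ax=b\}$. It is piecewise affine in $c$. At a nondegenerate $c$, the cell through $x^*$ has direction $T\cap\ker A=\mathcal C$, so the linear part is $-\Pi$.

Only finitely many subspaces $\mathcal C\ne\{0\}$ occur; fix a unit vector $z$ in each. On each piece, $c\mapsto\langle z,e^k\rangle$ is affine, with derivative $1+\langle z,J(\tau_0)z\rangle$ in the direction $z$. This analytic function of $\tau_0$ tends to one at zero, so it has at most countably many zeros. For every other $\tau_0$, the function $\langle z,e^k\rangle$ vanishes only on a null set of vectors $c$. A countable union over $k$, the draws and the pieces completes the proof. ∎
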